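\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\title{Target-point path following for a car-type vehicle with bounded controls:
sharp conditions on the path and on the speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study a car-type vehicle whose speed is imposed and whose target point, at
distance $d$ ahead, must follow a path of bounded, locally Lipschitz curvature.
Laghrouche, Harmouche and Chitour treated this problem for $d\kappa_{max}<1$ and
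a speed lying between two positive constants. We replace the first assumption by
the existence of a suitable solution of the tractrix equation, which allows
arbitrarily large $d\kappa_{max}$. We replace the second by a condition on a
triple integrator driven by the speed, which allows stops and reversals. An
explicit feedback is then globally asymptotically stabilizing, and it respects
any bounds on the curvature and on its rate per unit distance that exceed those
of the exact motion. For bounded steering, the path condition is necessary in
forward motion. The speed condition is necessary for convergence from all
initial times and states under fixed bounds, provided some point is farther than
$d$ from the path. It holds when the signed distance travelled has infinite
$3$-variation, and the exponent $3$ cannot be lowered. In general the feedback
needs advance knowledge of the speed, but one causal feedback suffices whenever
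the $p$-variation is infinite for some $p>3$. Persistent excitation is
sufficient for uniformly continuous speeds, and insufficient in general.

\section{Introduction}
Path following for car-type vehicles is a basic task in autonomous guidance, and
many feedback designs are available for it. Samson \cite{Samson} (see also
\cite{DOS}) used chained forms in the Frenet frame of the path. He obtained
convergence for bounded speeds with bounded derivative that do not tend to zero,
changes of sign included. Jiang et al.\ \cite{JLN} and Lee et al.\ \cite{Lee}
gave saturated tracking controllers, and Maghenem et al.\ \cite{MLP} built
strict Lyapunov functions under persistent excitation. In these three works the
speed is a control input. The same is true of the hybrid controller of Wang et
al.\ \cite{WAS}, which reaches the path with the help of a motion planner.

In the target-point problem the speed $V_x$ is only measured, and the point that
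must follow the path lies on the axis of the vehicle, at a distance $d>0$ ahead.
Consolini et al.\ \cite{CPT} solved it locally by dynamic inversion. Laghrouche
et al.\ gave global saturated controllers for a unicycle \cite{LCHA} and then
for a car \cite{LHC}. The main theorem of \cite{LHC}, which is our starting
point, assumes that
\begin{equation}\label{old}
d\kappa_{max}<1,\qquad 0<V_{min}\le V_x(t)\le V_{max},
\end{equation}
where $\kappa_{max}$ bounds the curvature of the path. That paper leaves open
whether persistent excitation of $V_x$ would be enough. Its theorem concerns the
errors of the target point, and for large initial errors the curvature of the
vehicle itself can blow up (Remark~\ref{rem:blow}). Later designs keep a
restriction like the first inequality in \eqref{old}. The feedforward term of
Qin and Li \cite{QL} is defined only under it. Festl et al.\ \cite{FSW} bound
the steering angle and its derivatives by steering a lead wheel whose curvature
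is at most the inverse of its lead distance.

In this work, \eqref{old} is replaced by two weaker hypotheses, (P) on the path
and (S) on the speed. Under them, Theorem~\ref{main} gives a feedback that
stabilizes the full state of the vehicle globally, with hard bounds on its
curvature and steering input. Corollary~\ref{cor} shows that the result is sharp
in two respects. For a forward speed with infinite integral, a trajectory with
bounded steering can follow the path only if (P) holds on a tail of the path,
and for uniformly continuous path curvature the bounds we reach are arbitrarily
close to the best possible. For a path satisfying (P) and not coming within $d$
of every point, convergence from all initial times and states under fixed bounds
is possible if and only if (S) holds. The question on persistent excitation is
answered as a consequence.

Several ingredients are classical: the bicycle or tractrix equation \cite{FLT},
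tracking of a bounded solution of the inverse dynamics \cite{DCP,CPT}, a virtual
vehicle \cite{EHS} with a guiding vector field \cite{Yao}, and backstepping with
a barrier \cite{TGT}. The fact that a manoeuvre of size $h$ moves a car sideways
by about $h^3$ is familiar from motion planning \cite{MS}. The counting of
crossings at dyadic scales in Lemma~\ref{le:speed}(b) is adapted from Bruneau
\cite{Bruneau} and Vovk \cite{Vovk}. The new element is a \emph{clock} $\tau$,
built from the speed alone, which keeps advancing when the vehicle moves back
and forth. The feedback is designed so that a Lyapunov function is exactly
proportional to $e^{-\gamma\tau}$.

Section II gives the model and the hypotheses. Section III contains the
controller, the main theorem and its proof. Section IV proves the converse
statements. Examples and a conclusion follow in Sections V and VI, and the
technical lemmas are proved in Section VII.

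\section{Vehicle model and reference trajectory}
We identify the plane with $\C$, put $\langle a,b\rangle=\operatorname{Re}(a\bar b)$,
and regard angles as real numbers. As in \cite{LHC}, the vehicle is
\begin{equation}\label{veh}
\dot X=V_xe^{i\psi},\qquad \dot\psi=V_x\kappa,\qquad \dot\kappa=V_x\rho_0 .
\end{equation}
The control $\rho_0$ is thus a steering rate per unit distance. The speed $V_x$
is any locally integrable function on $[0,\infty)$, and
$\ell(t)=\int_0^tV_x$ is the signed distance travelled. We write $Df=h$ when $f$
is locally absolutely continuous and $\dot f=V_xh$ almost everywhere. The chain
rule holds for $D$, and no division by $V_x$ is involved.

The target point is $P=X+de^{i\psi}$. With $\delta=\arctan(d\kappa)$,
$\theta=\psi+\delta$ and $v_d=V_x/\cos\delta$, one has
\begin{equation}\label{target}
\dot P=v_de^{i\theta},\quad \dot\theta=v_d\,\omega,\quad
\omega=\Omega(\kappa,\rho_0):=\frac{\kappa}{(1+d^2\kappa^2)^{1/2}}
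+\frac{d\rho_0}{(1+d^2\kappa^2)^{3/2}} .
\end{equation}

\subsection{Hypothesis on the path}
The path $\Gamma:J\to\C$ is parametrized by arclength, with
$\Gamma'=e^{i\psi_r}$. Its curvature $\kappa_r=\psi_r'$ is locally Lipschitz and
bounded in absolute value by some $\kappa_{max}>0$. We take $J=\R$. If
$V_x\ge0$, a half-line $J=[s_0,\infty)$ is also allowed.
\begin{itemize}
\item[\textbf{(P)}] The equation
\begin{equation}\label{tractrix}
\alpha'(s)=\kappa_r(s)-\frac{\sin\alpha(s)}{d}
\end{equation}
has a solution on $J$ with $\sup_J|\alpha|<\pi/2$.
\end{itemize}
Fix such a solution, and set $\varphi=\psi_r-\alpha$ and
$R=\Gamma-de^{i\varphi}$. Then $\dd\varphi/\dd s=(\sin\alpha)/d$ and
$\dd R/\dd s=e^{i\varphi}\cos\alpha$. So $R$ is a regular curve with heading
$\varphi$ and arclength $\lambda=\int\cos\alpha\,\dd s$, and the target point of
a vehicle driving along $R$ describes $\Gamma$. We regard $R$, $\varphi$ and $s$
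as functions of $\lambda$. The curvature of $R$ and its $\lambda$-derivative are
\begin{equation}\label{k}
k=\frac{\tan\alpha}{d},\qquad
k'=\frac{d\kappa_r-\sin\alpha}{d^2\cos^3\alpha}.
\end{equation}
The numbers $K_*=\sup|k|$ and $\rho_*=\sup|k'|$ are finite, and
$\kappa_r=\Omega(k,k')$.

\begin{lemma}\label{le:path}
Let $0\le\Theta<\pi/2$ and $0\le M<\cos\Theta$. If
\[
|\psi_r(s')-\psi_r(s)|\le\Theta+\frac Md\,|s'-s|\qquad\text{for all }s,s'\in J,
\]
then (P) holds with $|\alpha|\le\Theta+\arcsin M$.
\end{lemma}
The assumption $d\kappa_{max}<1$ is the case $\Theta=0$.

\subsection{Hypothesis on the speed}
A real function $f$ on $[T,\infty)$ is called \emph{tame with bound $B$} if
there are measurable functions $f_1,f_2,f_3$ with $|f_j|\le B$ and
\[
Df=f_1,\qquad Df_1=f_2,\qquad Df_2=f_3 .
\]
\begin{itemize}
\item[\textbf{(S)}] Some tame function on $[0,\infty)$ is unbounded.
\end{itemize}
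A \emph{clock} is a function $\tau$ on $[0,\infty)$, tame with bound $1$, such
that $\tau(t)\to+\infty$ and $\tau(t)\ge\tau(t')-1$ for $t\ge t'$. Its three
derivatives are denoted by $\tau_1,\tau_2,\tau_3$.

\begin{lemma}\label{le:clock}
If (S) holds, there is a clock. If (S) fails, there is a finite function $r$,
with $r(T)\to0$ as $T\to\infty$, such that $|f(t)-f(T)|\le Br(T)$ whenever
$t\ge T$ and $f$ is tame with bound $B$ on $[T,\infty)$.
\end{lemma}

Let $\var_p(\ell)$ be the supremum of $\sum_n|\ell(t_{n+1})-\ell(t_n)|^p$ over
all finite increasing sequences in $[0,\infty)$. A construction is
\emph{causal} if its output at time $t$ depends only on $V_x|_{[0,t]}$.

\begin{lemma}\label{le:speed}
\leavevmode
\begin{itemize}
\item[(a)] If $V_x\ge0$ and $\ell\to\infty$, then $\ell$ is a clock, with
$(\tau_1,\tau_2,\tau_3)=(1,0,0)$.
\item[(b)] The causal formula \eqref{universal} gives a clock for every speed
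such that $\var_p(\ell)=\infty$ for some $p>3$. This includes every speed for
which $\ell$ has no finite limit.
\item[(c)] If $\var_3(\ell)=\infty$, then (S) holds.
\item[(d)] If $\int_0^\infty(\ell-c)^2|V_x|\,\dd t<\infty$ for some $c\in\R$,
then (S) fails.
\end{itemize}
\end{lemma}

\section{Control design and Lyapunov function}
Assume (P) and (S), and let $\tau$ be a clock. We prescribe bounds
\begin{equation}\label{bounds}
\bar K\in(K_*,\infty],\qquad \bar\rho\in(\rho_*,\infty),\qquad \bar u\in(0,1).
\end{equation}
Choose $K_1\in(K_*,\bar K)$ and a smooth diffeomorphism
$\Phi:(-\bar K,\bar K)\to\R$ such that
\[
\Phi(\kappa)=\kappa\ \text{ for }|\kappa|\le K_1,\qquad \Phi'\ge1,\qquad
A:=\sup_{|\kappa|<\bar K}\frac{1+|\kappa|}{\Phi'(\kappa)}<\infty .
\]
A virtual vehicle moves along $R$ according to
\begin{equation}\label{virt}
\dot\lambda=V_x(1+u_1),
\end{equation}
where $u_1$ is a second control. Below, $R,\varphi,k,k'$ and $s$ are evaluated
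at $\lambda(t)$. The position error is $z=X-R$, and the full error is
\[
\E=|z|+|\psi-\varphi|+|\kappa-k| .
\]
For real or complex $x$, put
\begin{equation}\label{gm}
g(x)=\sqrt{1+|x|^2},\quad m(x)=\frac{g(x)}{1+g(x)}\,x,
\quad\text{so that}\quad \Big\langle\frac{x}{g(x)},m(x)\Big\rangle=g(x)-1 .
\end{equation}
The controller has two gains, $0<\eps\le1$ and $0<\gamma\le\eps^2/2$, and is
built in three steps.

\emph{Position.} Let $U_1=\eps^2(g(z)-1)$, $S_1=1+U_1$, and
\[
w=w_1+iw_2=-\gamma\tau_1e^{-i\varphi}\frac{m(z)}{S_1}.
\]
Since $S_1\ge\eps^2g(z)$, we have $|w|\le\gamma/\eps^2\le1/2$. Define
\begin{equation}\label{u1}
\beta=\arcsin w_2,\qquad \psi^*=\varphi+\beta,\qquad u_1=\cos\beta-1-w_1 .
\end{equation}

\emph{Heading.} Let $\xi=\psi-\psi^*$, $U_2=\eps(g(\xi)-1)$, $S_2=S_1+U_2$, and
\begin{equation}\label{kstar}
H=g(\xi)\Big\langle\frac z{g(z)},\,e^{i\psi^*}\frac{e^{i\xi}-1}{\xi}\Big\rangle,
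\qquad
\kappa^*=D\psi^*-\eps H-\gamma\tau_1\frac{m(\xi)}{S_1S_2}.
\end{equation}
The function $H$ extends smoothly to $\xi=0$.

\emph{Curvature.} Let $\eta=\Phi(\kappa)-\kappa^*$, $U_3=\eta^2/2$,
$S_3=S_2+U_3$, and
$q=\int_0^1(\Phi^{-1})'(\kappa^*+a\eta)\,\dd a\in(0,1]$. Define
\begin{equation}\label{rho}
\rho_0=\frac1{\Phi'(\kappa)}
\Big(D\kappa^*-\eps q\,g'(\xi)-\gamma\tau_1\frac{\eta}{2S_2S_3}\Big).
\end{equation}

Here $D\psi^*$ and $D\kappa^*$ stand for the expressions given by the chain
rule, \eqref{veh} and \eqref{virt}. The functions $\psi^*$ and $u_1$ depend only
on $(X,\lambda,\tau_1)$, so $\kappa^*$ depends only on
$(X,\psi,\lambda,\tau_1,\tau_2)$. Hence \eqref{rho} is an explicit function of
the state $(X,\psi,\kappa,\lambda)$ and of $(\tau_1,\tau_2,\tau_3)$. The
Lyapunov function is
\[
W=Ue^U,\qquad U=U_1+U_2+U_3 .
\]

\begin{theorem}\label{main}
Assume (P) and (S), and fix bounds as in \eqref{bounds}. There are
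$\eps,\gamma,C>0$, independent of the speed and of the clock, with the following
property. For every $t_0\ge0$ and every initial state with
$|\kappa(t_0)|<\bar K$, the system \eqref{veh}, \eqref{virt} with the feedback
\eqref{u1}, \eqref{rho} has a unique solution on $[t_0,\infty)$, and:
\begin{itemize}
\item[(i)] $|\kappa|<\bar K$, $|u_1|\le\bar u$ and
$|\rho_0-k'/\Phi'(\kappa)|\le\bar\rho-\rho_*$; in particular
$|\rho_0|\le\bar\rho$;
\item[(ii)] $W(t)=W(t_0)\,e^{-\gamma(\tau(t)-\tau(t_0))}$;
\item[(iii)] $\E^2\le CW$, and $W\le C\E^2$ whenever $\E\le K_1-K_*$;
\item[(iv)] $|P-\Gamma(s)|+|\theta-\psi_r(s)|+|\omega-\kappa_r(s)|\le C\E$.
\end{itemize}
Consequently $\E=0$ is stable, uniformly in $t_0$, and attracts every solution,
and the errors of the target point tend to zero.
\end{theorem}

In case (a) of Lemma~\ref{le:speed}, which contains the speeds of \eqref{old},
the feedback is static and the convergence is exponential in the distance
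travelled. In case (b) the feedback is causal. The proof occupies the next four
subsections.

\subsection{Choice of the gains}
\begin{lemma}\label{le:est}
There are a constant $C_0$ depending only on $K_*$, and constants $C_\eps$
depending only on $K_*,\rho_*,\eps$, such that for all states and all
$|\tau_j|\le1$,
\[
|u_1|\le C_\eps\gamma,\quad
|\kappa^*-k|\le C_0\eps+C_\eps\gamma,\quad
|D\kappa^*-k'|\le(C_0\eps+C_\eps\gamma)(1+|\kappa|).
\]
\end{lemma}
The proof is in Section VII. Since $q\le1$, $|g'|\le1$ and $|\eta|\le2S_3$, the
lemma gives
\[
\Big|\rho_0-\frac{k'}{\Phi'(\kappa)}\Big|\le A(C_0\eps+C_\eps\gamma)+\eps+\gamma .
\]
Take first $\eps$ and then $\gamma$ so small that this is at most
$\bar\rho-\rho_*$, and that $|u_1|\le\bar u$ and $|\kappa^*|\le K_1$. This
proves the bounds on the controls in (i). It also gives
$\Phi^{-1}(\kappa^*)=\kappa^*$, whence
\begin{equation}\label{qeta}
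\kappa-\kappa^*=\Phi^{-1}(\kappa^*+\eta)-\Phi^{-1}(\kappa^*)=q\eta .
\end{equation}

\subsection{Derivative of $W$}
By \eqref{u1}, $e^{i\psi^*}-(1+u_1)e^{i\varphi}=e^{i\varphi}w$. Together with
\eqref{kstar}, \eqref{rho} and \eqref{qeta}, this yields
\begin{align*}
Dz&=-\gamma\tau_1\frac{m(z)}{S_1}+e^{i\psi^*}(e^{i\xi}-1),\\
D\xi&=-\gamma\tau_1\frac{m(\xi)}{S_1S_2}-\eps H+q\eta,\\
D\eta&=-\gamma\tau_1\frac{\eta}{2S_2S_3}-\eps q\,g'(\xi).
\end{align*}
Using \eqref{gm} and $g'(\xi)=\xi/g(\xi)$, we obtain
\begin{align*}
DU_1&=-\gamma\tau_1\frac{U_1}{S_1}+\eps^2g'(\xi)H,\\
DU_2&=-\gamma\tau_1\frac{U_2}{S_1S_2}-\eps^2g'(\xi)H+\eps q\,g'(\xi)\eta,\\
DU_3&=-\gamma\tau_1\frac{U_3}{S_2S_3}-\eps q\,g'(\xi)\eta .
\end{align*}
The cross terms cancel in the sum. With $S_0=1$, we have
$U_j/(S_{j-1}S_j)=1/S_{j-1}-1/S_j$, so the other terms telescope:
\[
DU=-\gamma\tau_1\frac{U}{1+U},\qquad DW=-\gamma\tau_1W .
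\]
Thus $We^{\gamma\tau}$ is constant along a solution, whatever the sign of $V_x$.

\subsection{Global existence}
The closed-loop vector field is $V_x(t)$ times a function which is measurable in
$t$ and, uniformly in $t$, locally bounded and locally Lipschitz in the state.
Carath\'eodory's theorem gives a unique maximal solution. If $J$ is a half-line,
then $V_x\ge0$, so $\lambda$ is nondecreasing and stays in its domain.

On the interval of existence, $W\le e^\gamma W(t_0)$, so $z$, $\xi$ and $\eta$
are bounded. Then $\Phi(\kappa)=\kappa^*+\eta$ is bounded, and $\kappa$ stays in
a compact subset of $(-\bar K,\bar K)$. Since $|\dot\lambda|\le2|V_x|$, the state
stays in a compact subset of the state space on bounded time intervals. The
solution is therefore global, and (i) and (ii) are proved.

\subsection{Final step}
The quantities $\beta$, $\kappa^*-k$ and $\rho_0-k'$ are bounded. They are
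smooth functions of the errors $(z,\psi-\varphi,\kappa-k)$ and of the parameter
$(e^{i\varphi},k,k',\tau_1,\tau_2,\tau_3)$, which ranges in a compact set.

We check that they vanish when $\E=0$. At such a point $w=0$, so
$\beta=u_1=\xi=0$ and $Dz=0$. As $w$ is $z$ times a smooth function, $Dw=0$, and
hence $D\beta=Du_1=0$. Then $D^2z=i(\kappa-k)e^{i\varphi}=0$, so $D^2w=0$ and
$D^2\beta=0$. It follows that $D\psi^*=k$, $D^2\psi^*=k'$ and $D\xi=0$. The last
two terms of $\kappa^*$ vanish together with their $D$-derivatives. Hence
$\kappa^*=k$, $D\kappa^*=k'$, $\eta=0$ and $\rho_0=k'$.

Among the errors, $\beta$ involves only $z$, and $\kappa^*$ does not involve
$\kappa-k$. Therefore
\begin{equation}\label{lip}
|\beta|\le C|z|,\qquad |\kappa^*-k|\le C(|z|+|\psi-\varphi|),\qquad
|\rho_0-k'|\le C\E .
\end{equation}
Since $\psi-\varphi=\xi+\beta$ and $\kappa-k=q\eta+\kappa^*-k$, we get
$\E\le C(|z|+|\xi|+|\eta|)$. The identity $|x|^2=(g(x)-1)^2+2(g(x)-1)$ now gives
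$\E^2\le C(U+U^2)\le CW$. If $\E\le K_1-K_*$, then $\eta=\kappa-\kappa^*$, so
$|z|+|\xi|+|\eta|\le C\E$ by \eqref{lip}, and $W\le C\E^2$. This is (iii).

Finally,
\begin{gather*}
P-\Gamma=z+d(e^{i\psi}-e^{i\varphi}),\qquad
\omega-\kappa_r=\Omega(\kappa,\rho_0)-\Omega(k,k'),\\
\theta-\psi_r=\psi-\varphi+\arctan(d\kappa)-\arctan(dk).
\end{gather*}
The function $\Omega$ is Lipschitz on $\R\times[-\bar\rho,\bar\rho]$, so (iv)
follows from \eqref{lip}. Stability and attractivity follow from (ii), (iii) and
the definition of a clock. \hfill$\square$

\begin{remark}\label{rem:blow}
Our bounds and our notion of stability concern the vehicle, whereas those of
\cite{LHC} concern the target point. There, $\omega-\kappa_r$ is a state whose
derivative with respect to the arclength $L$ of the target point is bounded by
an arbitrary constant $D_0$, and the blow-up of $\kappa$ is excluded by an
argument that takes the initial errors in direction and curvature to be zero.
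Such a bound cannot be kept for all initial errors, and we do not impose it.
Indeed, on a straight path it gives
\[
\frac{\dd\delta}{\dd L}=\omega-\frac{\sin\delta}d\ge\omega(0)-\frac1d-D_0L .
\]
If $\omega(0)>1/d+\sqrt{2\pi D_0}$, then $\delta$ reaches $\pi/2$ at a finite
value of $L$. As $v_d\ge V_{min}$, the curvature $\kappa$ becomes infinite in
finite time.
\end{remark}

\section{Necessity of the hypotheses}
In this section $\bar K$ and $\bar\rho$ are arbitrary finite positive numbers. A
trajectory of \eqref{veh} is \emph{admissible} if $|\kappa|\le\bar K$ and
$|\rho_0|\le\bar\rho$. It need not come from a feedback. Put
$B=\max(1,\bar K,\bar\rho+\bar K^2)$.

\begin{proposition}\label{pr:S}
Suppose that (S) fails, and let $r$ be as in Lemma~\ref{le:clock}. Every
admissible trajectory on $[t_0,\infty)$ satisfies $|X(t)-X(t_0)|\le Br(t_0)$.
\end{proposition}
\begin{proof}
We have $DX=e^{i\psi}$, $D^2X=i\kappa e^{i\psi}$ and
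$D^3X=(i\rho_0-\kappa^2)e^{i\psi}$. So $\langle X,a\rangle$ is tame with bound
$B$ for every unit vector $a$, and Lemma~\ref{le:clock} applies.
\end{proof}

We say that a trajectory \emph{follows $\Gamma$ forward} if
$P(t)-\Gamma(s(t))\to0$ for some continuous function $s(t)\to+\infty$. Nothing
is asked of the direction or curvature of the target point.

\begin{proposition}\label{pr:P}
Let $V_x\ge0$ and $\ell\to\infty$, and suppose that an admissible trajectory
follows $\Gamma$ forward. Then (P) holds on some half-line $[s_1,\infty)$, with
$\limsup_{s\to\infty}|k|\le\bar K$. If $\kappa_r$ is uniformly continuous, then
also $\limsup_{s\to\infty}|k'|\le\bar\rho$.
\end{proposition}
\begin{proof}
We first project $P$ on the path. Let $h=1/(4\kappa_{max})$. For large $t$, the
function $\sigma\mapsto\langle P(t)-\Gamma(\sigma),\Gamma'(\sigma)\rangle$ has
derivative at most $-1/2$ on $|\sigma-s(t)|\le h$, and its value at $s(t)$ tends
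to $0$. So it has a unique zero there, at distance $o(1)$ from $s(t)$. By the
implicit function theorem and the continuity of $s$, this zero is, locally in
time, a $C^1$ function of $P(t)$. We rename it $s(t)$. Then
$P=\Gamma(s)+iy\Gamma'(s)$ with $y\to0$, and with $\vartheta=\theta-\psi_r(s)$,
\[
\dot y=v_d\sin\vartheta,\qquad (1-\kappa_ry)\dot s=v_d\cos\vartheta .
\]
Since $\omega$ is bounded, $y,s,\vartheta,\psi,\kappa$ are eventually Lipschitz
functions of $L=\int v_d$, which tends to infinity. Barbalat's lemma, applied to
$y(L)$, gives $\sin\vartheta\to0$. So $\vartheta$ tends to a multiple of $\pi$,
which is even because $s\to+\infty$. After adding a multiple of $2\pi$ to
$\psi$, we have $\vartheta\to0$ and $\dd s/\dd L\to1$. We now use $s$ as the
independent variable.

The function $a=\psi_r-\psi=\delta-\vartheta$ satisfies
\[
a'=\kappa_r-\frac{\sin a}{d}+b(s),\qquad b(s)\to0,
\]
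because $\dd\psi/\dd L=(\sin\delta)/d$. Let $\bar\delta=\arctan(d\bar K)$, choose
$\nu>0$ with $\bar\delta+2\nu<\pi/2$, and put $c=\cos(\bar\delta+2\nu)/d$. Take
$s_1$ so large that $|a|\le\bar\delta+\nu$ and $|b|\le c\nu/2$ on
$[s_1,\infty)$. Let $\alpha$ solve \eqref{tractrix} with $\alpha(s_1)=a(s_1)$.
As long as $|\alpha-a|\le\nu$,
\begin{equation}\label{contr}
|\alpha-a|'\le-c\,|\alpha-a|+|b|\qquad\text{a.e.}
\end{equation}
Hence $|\alpha-a|\le\nu/2$ on $[s_1,\infty)$, and $\alpha-a\to0$. This proves
(P). It also shows that $\alpha-\delta\to0$, so $k-\kappa\to0$ and
$\limsup|k|\le\bar K$.

For the last assertion, note that $\dd k/\dd s=k'\cos\alpha$, while
$|\dd\kappa/\dd s|\le\bar\rho\cos\alpha+o(1)$. For each fixed $h>0$, therefore,
\[
\Big|\int_s^{s+h}k'\cos\alpha\Big|\le\bar\rho\int_s^{s+h}\cos\alpha+o(1).
\]
As $\cos\alpha$ is bounded away from zero, $[s,s+h]$ contains a point where
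$|k'|\le\bar\rho+o(1)$. By \eqref{k}, $k'$ is uniformly continuous in $s$ when
$\kappa_r$ is. Letting $h\to0$ ends the proof.
\end{proof}

By \eqref{contr} with $b=0$ and a suitable $c>0$, the difference of any two
solutions as in (P) tends to zero as $s\to\infty$. So the numbers
\[
K_\infty=\limsup_{s\to\infty}|k|,\qquad \rho_\infty=\limsup_{s\to\infty}|k'|
\]
depend only on $\Gamma$ and $d$.

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(a)] Let $V_x\ge0$ and $\ell\to\infty$. Some trajectory with bounded
$\kappa$ and $\rho_0$ follows $\Gamma$ forward if and only if (P) holds on some
half-line $[s_1,\infty)$. Suppose that it does. If $\bar K>K_\infty$ and
$\bar\rho>\rho_\infty$, one feedback gives admissible trajectories following
$\Gamma$ forward from all states with $|\kappa|<\bar K$. If $\bar K<K_\infty$,
or if $\kappa_r$ is uniformly continuous and $\bar\rho<\rho_\infty$, no
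admissible trajectory follows $\Gamma$ forward.
\item[(b)] Assume (P), $\bar K>K_*$ and $\bar\rho>\rho_*$, and let some point of
the plane be at distance more than $d$ from $\Gamma$. An admissible trajectory
with $\operatorname{dist}(P,\Gamma)\to0$ exists for every initial time and every
initial state with $|\kappa|<\bar K$ if and only if (S) holds.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), apply Theorem~\ref{main} with $\tau=\ell$ on a half-line so far out that
$K_*<\bar K$ and $\rho_*<\bar\rho$. Then $s\to\infty$, since
$\dot\lambda\ge(1-\bar u)V_x$. The rest is Proposition~\ref{pr:P}. In (b),
sufficiency is Theorem~\ref{main}. If (S) fails, start the vehicle at the given
point, at a time $t_0$ such that $d+Br(t_0)$ is less than the distance from that
point to $\Gamma$, and apply Proposition~\ref{pr:S}.
\end{proof}

The clock of Lemma~\ref{le:clock} may depend on future values of the speed. For
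the whole class (S), this cannot be avoided.

\begin{proposition}\label{pr:causal}
Let $\Gamma$ be the real axis, and fix an initial state with
$\operatorname{Im}X(0)>d+6B$. For every causal controller producing admissible
trajectories from this state, there is a speed with $|V_x|=1$ that satisfies (S)
and for which $P$ stays bounded away from $\Gamma$.
\end{proposition}
The proof is in Section VII.

\section{Examples}
\emph{Paths of large curvature.} Let $\Gamma$ be the graph of
$x\mapsto a\sin(\nu x)$, with $a,\nu>0$ and $a\nu<1$. Lemma~\ref{le:path}
applies with $\Theta=2\arctan(a\nu)$ and $M=0$, for every $d$. The product
$d\kappa_{max}=da\nu^2$ can be arbitrarily large. On the other hand, (P) fails
for a circle of radius at most $d$, in agreement with the example given in
\cite{LHC}.

\emph{Rocking motion.} Suppose that $\ell$ alternately increases and decreases
on consecutive intervals $[t_n,t_{n+1}]$, $t_n\to\infty$, by nonincreasing
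amounts $h_n$. Then
\begin{equation}\label{rock}
\text{(S) holds}\iff\sum_nh_n^3=\infty .
\end{equation}
Divergence is sufficient by Lemma~\ref{le:speed}(c). Conversely, the ranges of
$\ell$ on these intervals are nested and so share a point $c$. Then
$\int_{t_n}^{t_{n+1}}(\ell-c)^2|V_x|\le h_n^3$, and Lemma~\ref{le:speed}(d)
applies if the series converges.

\emph{Persistent excitation.} The speed is persistently exciting if there are
$T,\mu>0$ such that $\int_t^{t+T}V_x^2\ge\mu$ for all $t\ge0$. If such a speed
is bounded and nonnegative, then $\ell\to\infty$ and the static feedback
applies. If it is uniformly continuous, of any sign, then $\ell$ has no finite
limit by Barbalat's lemma, and the causal feedback applies. In both cases the
question of \cite{LHC} has a positive answer.

In general the answer is negative. Let $V_x(t)=\sin(t^a)$ with $a\ge1$. This
speed is bounded, and it is persistently exciting because
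$\int_0^t\cos(2x^a)\,\dd x$ is bounded. It is a rocking motion with
\[
h_n=\frac1a\int_{n\pi}^{(n+1)\pi}|\sin x|\,x^{1/a-1}\,\dd x\asymp n^{1/a-1}.
\]
By \eqref{rock}, (S) holds if and only if $a\le3/2$. The causal clock covers
$a<3/2$. For $a>3/2$, Proposition~\ref{pr:S} shows that no admissible control
brings a sufficiently distant vehicle to the path. Given $p<3$, a value of $a$
slightly above $3/2$ gives $\var_p(\ell)=\infty$. So the exponent in
Lemma~\ref{le:speed}(c) cannot be lowered.

\section{Conclusion}
Under (P) and (S), a bounded backstepping feedback makes the target point follow
the path from every initial state within the curvature limit, and the curvature
of the vehicle stays within that limit. The hypotheses and the bounds are sharp
in the sense of Corollary~\ref{cor}. The gains come from a smallness argument,
and the rate $\gamma$ has not been optimized. We do not know whether a single
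causal clock serves all speeds with $\var_3(\ell)=\infty$.

\section{Proof of technical lemmas}
Fix a smooth nondecreasing function $\chi$ on $\R$, equal to $0$ on
$(-\infty,0]$ and to $1$ on $[1,\infty)$, and let $C_\chi\ge1$ bound its first
three derivatives. We use the following gluing rule. Suppose that a continuous
function is made of tame pieces with a common bound, that the junctions do not
accumulate, and that the first two $D$-derivatives of each piece vanish at the
junctions. Then the function is tame.

\subsection{Proof of Lemma \ref{le:path}}
Let $J=[s_0,\infty)$, and solve \eqref{tractrix} with $\alpha(s_0)=0$. Note that
$\Theta+\arcsin M<\pi/2$. If the bound fails, there is $s'$ with
$|\alpha(s')|>\Theta+\arcsin M$ and $|\alpha|<\pi/2$ on $[s_0,s']$. By symmetry,
let $\alpha(s')>0$. Let $s$ be the last point before $s'$ at which
$\alpha=\arcsin M$. On $[s,s']$ we have $\sin\alpha\ge M$, so
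\[
\alpha(s')-\alpha(s)\le\psi_r(s')-\psi_r(s)-\frac Md(s'-s)\le\Theta,
\]
a contradiction. For $J=\R$, let $s_0\to-\infty$ and use the Arzel\`a--Ascoli
theorem. \hfill$\square$

\subsection{Proof of Lemma \ref{le:clock}}
Let $r(T)\in[0,\infty]$ be the supremum of $|f(t)-f(T)|$ over $t\ge T$ and over
all $f$ that are tame with bound $1$ on $[T,\infty)$.

Suppose that $r(T)$ does not tend to $0$. Then there are $b>0$, intervals
$[T_n,T_n']$, $n\ge0$, with $T_{n+1}\ge T_n'+1$, and functions $F_n$, tame with
bound $1$, such that $F_n(T_n)=0$ and $F_n(T_n')=b$. Set $F=n+\chi(F_n/b)$ on
$[T_n,T_n']$, and extend $F$ by constants to a continuous function on
$[0,\infty)$. Then $F$ is tame, tends to infinity, and satisfies
$F(t)\ge F(t')-1$ for $t\ge t'$. Dividing it by a large constant gives a clock.

If (S) holds, then $r\equiv\infty$, so a clock exists. If (S) fails, there is no
clock, so $r(T)\to0$. In that case $r$ is finite everywhere, because
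$r(T)\le\int_T^{T'}|V_x|+r(T')$ for $T\le T'$. \hfill$\square$

\subsection{Proof of Lemma \ref{le:speed}}
Item (a) is immediate.

(b) For $j\ge1$, let $t^j_0=0$, and let $t^j_{n+1}\le\infty$ be the first time
after $t^j_n$ at which $|\ell-\ell(t^j_n)|=2^{-j}$. Let $N_j(t)$ count the
indices $n\ge1$ with $t^j_n\le t$, so that $N_j(t)\le2^j\int_0^t|V_x|$. Define
\begin{equation}\label{universal}
F_j=8^{-j}\Big(n+\chi\big(2^j|\ell-\ell(t^j_n)|\big)\Big)
\ \text{ on }[t^j_n,t^j_{n+1}),\qquad
\tau=\frac1{2C_\chi}\sum_{j\ge1}\frac{F_j}{j^2}.
\end{equation}
The function $x\mapsto\chi(|x|)$ is smooth. So $F_j$ is tame with bound
$C_\chi$, and $8^{-j}N_j\le F_j\le8^{-j}(N_j+1)$. By dominated convergence,
$\tau$ is tame with bound $1$. Also $\tau(t)\ge\tau(t')-1$ for $t\ge t'$, and
$\tau,\tau_1,\tau_2,\tau_3$ are causal.

Suppose that $\tau$ does not tend to infinity. Then the nondecreasing function
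$\sum_jj^{-2}8^{-j}N_j(t)$ is bounded by some $Q$, so $N_j\le Qj^28^j$ at all
times. In particular $N_1$ is bounded, and $\ell$ has finite oscillation $L_0$.
If $|\ell(t')-\ell(t)|\ge2^{1-j}$ with $t<t'$, then $(t,t']$ contains one of the
times $t^j_n$. So at most $Qj^28^j$ increments of any increasing sequence have
this size, and for every $p>3$,
\[
\var_p(\ell)\le8QL_0^p+\sum_{j\ge2}Qj^28^j\,2^{(2-j)p}<\infty .
\]
This proves the first assertion. If $\ell$ has no finite limit, Cauchy's
criterion gives infinitely many disjoint intervals with increments bounded away
from zero, so $\var_p(\ell)=\infty$ for every $p$.

(c) By (b), we may assume that $\ell$ is bounded. As $\ell$ has finite variation
on compact intervals, its $3$-variation is infinite on every $[T,\infty)$. So
there are times $0=t_0<t_1<\dots\to\infty$ such that the increments
$h_n=\ell(t_{n+1})-\ell(t_n)$ satisfy $\sum|h_n|^3=\infty$. On $[t_n,t_{n+1}]$
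put
\[
F=\sum_{j<n}|h_j|^3+|h_n|^3\,\chi\Big(\frac{\ell-\ell(t_n)}{h_n}\Big),
\]
omitting the last term if $h_n=0$. There $|D^jF|\le C_\chi|h_n|^{3-j}$ for
$j=1,2,3$. Hence $F$ is tame and unbounded.

(d) Let $y=\ell-c$. The derivative of $y^3$ is integrable, so $y$ is bounded.
Every tame function $f$ satisfies
\begin{equation}\label{parts}
D\big(f-yf_1+\tfrac12y^2f_2\big)=\tfrac12y^2f_3 .
\end{equation}
Since $V_xy^2f_3$ is integrable, $f$ is bounded. \hfill$\square$

\subsection{Proof of Lemma \ref{le:est}}
Let $\mathcal B$ be the algebra of smooth functions which are bounded together
with each of their derivatives. Suppose that $f$ and $S$ have bounded
derivatives of every positive order, that $S\ge1$, and that $f/S$ is bounded.
Then $f/S\in\mathcal B$, by induction on the order in Leibniz's rule for
$S\cdot(f/S)=f$.

The function $g$ has bounded derivatives of positive order, and hence so does
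$m(x)=x-x/(1+g(x))$. Moreover $|m(z)|\le S_1/\eps^2$ and $|m(\xi)|\le S_2/\eps$.
Thus $m(z)/S_1$ and $m(\xi)/(S_1S_2)$ belong to $\mathcal B$ as functions of
$(z,\xi)$, with bounds depending on $\eps$ only. The function $H$ of
$(z,\psi^*,\xi)$ contains no parameter. It belongs to $\mathcal B$, since it is
smooth and $g(\xi)/\xi$ is bounded with each derivative on $|\xi|\ge1$.

Write $O(\gamma)$ for any quantity bounded by $C_\eps\gamma$. Since $|w|\le1/2$,
we have $|u_1|\le1$. For the same reason, $\beta$ and $u_1$, as functions of
$(z,\varphi,\tau_1)$, are $O(\gamma)$ together with their partial derivatives of
orders one and two. From
\[
Dz=e^{i\psi}-(1+u_1)e^{i\varphi},\qquad D\varphi=k(1+u_1),\qquad D\tau_1=\tau_2
\]
we get $|Dz|\le3$, $|D\varphi|\le2K_*$, and $D\beta,Du_1=O(\gamma)$. Next,
$D^2\tau_1=\tau_3$ and
\[
D^2z=i\kappa e^{i\psi}-\big(Du_1+i(1+u_1)D\varphi\big)e^{i\varphi},\qquad
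D^2\varphi=k'(1+u_1)^2+kDu_1 .
\]
Hence $D^2\beta=O(\gamma)(1+|\kappa|)$, and
\[
D\psi^*=k+O(\gamma),\quad D^2\psi^*=k'+O(\gamma)(1+|\kappa|),\quad
|D\xi|\le|\kappa|+K_*+O(\gamma).
\]
It follows that $|H|\le C_0$ and $|DH|\le C_0(1+|\kappa|)+O(\gamma)$, with $C_0$
depending only on $K_*$. The last term of $\kappa^*$ in \eqref{kstar} is
$O(\gamma)$, and its $D$-derivative is $O(\gamma)(1+|\kappa|)$. Adding the three
terms of $\kappa^*$ proves the lemma. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:causal}}
We construct $V_x=\pm1$ in stages $n=1,2,\dots$. Stage $n$ consists of $n^4$
round trips of amplitude $n^{-2}$, followed by one stroke of length $1/n$. The
direction $\sigma_n=\pm1$ of the stroke is chosen so that
$\sigma_n\sin\psi\ge0$ when it begins. This is possible because the controller
is causal.

Apply \eqref{parts}, with $c$ the value of $\ell$ at the start of stage $n$.
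During the round trips $|y|\le n^{-2}$, and the distance covered is $2n^2$. So a
tame function with bound $B'$ stays within $3B'n^{-2}$ of its initial value
during these trips. The function $f=\operatorname{Im}X$ is tame with bound $B$,
and $Df=\sin\psi$. By Taylor's formula and the choice of $\sigma_n$, it falls by
at most $Bn^{-2}/2$ during the stroke. Since $\frac72\sum n^{-2}<6$, we have
$f\ge f(0)-6B$ at all times, and $\operatorname{Im}P\ge f(0)-6B-d>0$.

It remains to check (S). Put $\sigma_0=0$, and define a continuous function $G$
with $G(0)=0$ as follows. On each of the $2n^4$ legs of the round trips of stage
$n$, with initial time $t'$, let
\[
G=G(t')+\frac{\sigma_n-\sigma_{n-1}}{2n^4}\,\chi\big(n^2|\ell-\ell(t')|\big).
\]
On the stroke, let $G=\sigma_n$. Then $G$, $DG$ and $D^2G$ are bounded by
$C_\chi$, so $F=\int V_xG$ is tame. It gains $1/n$ on the $n$th stroke and
changes by at most $3C_\chi n^{-2}$ during the preceding trips. Hence $F$ is
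unbounded. \hfill$\square$

\end{document}
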